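\documentclass[11pt,a4paper]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\Mir}{\mathcal M}
\newcommand{\SX}{\mathcal X}
\newcommand{\OO}{\mathcal O}
\newcommand{\CP}{\mathrm C\Pi}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\bl}{\boldsymbol l}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bzero}{\boldsymbol 0}
\newcommand{\bone}{\boldsymbol 1}
\DeclareMathOperator{\sspan}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
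\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Sharp bounds for the aliasing test in lattice discretizations of spans of Chebyshev polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
A span of $n$ Chebyshev polynomials in $d$ variables can be sampled along a union of cosine transformed rank-1 lattices. K\"ammerer's constructions certify unique reconstruction by an aliasing test on the $m\le 2^dn$ mirror images of the indices, and $\OO(m\log n)$ nodes are known to suffice for moderate degrees. We show how far this bound can be lowered.

Assume that $n\le m^{1-\theta}$ for a fixed $\theta>0$ and that the degree is $\OO(m/\log m)$. For every such index set, a bounded number of random lattices with $\OO(m/\log m)$ nodes in total passes the test with high probability. The reason is a Poisson law for aliasing, valid for lattices with far fewer points than there are frequencies.

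The order $m/\log m$ is optimal. There are index sets in this range, with $m=n^{2-o(1)}$, for which every family of lattices of prime sizes that passes the test has $\Omega(m/\log m)$ nodes. At the price of a very large degree, the same holds for arbitrary lattice sizes. For $n$ random indices from $\{1,\dots,N\}^s$ with $s^5\le n\le 2^{\OO(s)}$ and $N\ge 2^sn$, we also find the constant: for prime sizes and the strict form of the test, the least oversampling factor is $(1+o(1))\,2^s/(2s\ln2)$ with high probability. The lower bounds concern the test, not the rank of the sampling matrix.
\end{abstract}

\section{Introduction}

Many methods for approximating non-periodic functions of several variables have to recover a polynomial
\[
P(\bx)=\sum_{\bk\in I}\hat c_{\bk}T_{\bk}(\bx),\qquad
T_{\bk}(\bx)=2^{\|\bk\|_0/2}\prod_{j=1}^d\cos(k_j\arccos x_j),
\]
from its values on a finite set $\SX\subset[-1,1]^d$. Here $I\subset\N_0^d$ is a given index set of cardinality $n$. If these values determine every $P$ in $\CP(I):=\sspan\{T_{\bk}\colon\bk\in I\}$, then $\SX$ is called a spatial discretization of $\CP(I)$. Unstructured sets with $\OO(n)$ nodes already allow for stable weighted least squares, see, e.g., \cite{ChDo23}. Cosine transformed rank-1 lattices are attractive because they offer fast Fourier transforms.

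After the cosine transform, $T_{\bk}$ is a sum of $2^{\|\bk\|_0}$ exponentials, whose frequencies are the mirror images of $\bk$ under sign changes. Accordingly, the standard bounds for lattices involve the cardinality $m\le2^dn$ of the mirrored index set $\Mir(I)$. For moderate degrees, a single lattice with $\OO(mn)$ nodes suffices, cf.~\cite{KMNN21} and the earlier work \cite{PoVo15}. Building on the periodic construction in \cite{Kae19}, K\"ammerer \cite{Kae24} showed that $\OO(\log n)$ random lattices of a prime size close to $2m$ suffice as well.

All constructions in \cite{Kae24} rest on one sufficient condition. An index is discarded as soon as one of its mirror images is free of aliasing on one of the lattices, and the construction succeeds when no index is left. We call this condition the \emph{aliasing test}. It has a strict and a relaxed form, cf.\ Section~\ref{ssec:test}.

The analysis in \cite{Kae24} uses a single mirror image of each index, whereas the algorithms there may use any of them. The difference is visible in \cite[Section~6.3]{Kae24}. For random indices with $s$ nonzero entries, where $m=2^sn$, the computed discretizations have between $m/s$ and $2m/s$ nodes. This raises two questions. Can the additional factor $1/s$ be proved, also for structured index sets? And could better lattices gain much more, or even remove the factor $2^s$?

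We answer the first question positively and, in the worst case, the second one negatively. The upper bound holds in the range $n\le m^{1-\theta}$, $\theta>0$ fixed, which is the range in which mirroring costs a power of $n$. If all indices have $s$ nonzero entries, it is the range $n\le2^{\OO(s)}$, and $\log m$ is then of order $s$. Table~\ref{tab:overview} lists the results.

\begin{table}[tb]
\centering\small
\begin{tabular}{lccc}
\toprule
\textsc{Result}&\textsc{Lattices}&\textsc{Lattice sizes}&$|\SX|$\\
\midrule
single lattice \cite{KMNN21}&$1$&$\OO(mn)$&$\OO(mn)$\\
\cite[Theorem~4.3]{Kae24}&$\OO(\log n)$&$\OO(m)$&$\OO(m\log n)$\\
\midrule
Corollary~\ref{cor:upper}, every $I$&$\OO(1)$&$\OO(m/\log m)$&$\OO(m/\log m)$\\
Corollary~\ref{cor:tight}, worst $I$&any number&any primes&$\Omega(m/\log m)$\\
\bottomrule
\end{tabular}
\caption{\small Numbers of nodes of lattice families that pass the aliasing test, for degree $N_I\lesssim m/\log m$. The last two rows refer to the range $n\le m^{1-\theta}$, and the constants may depend on $\theta$. For the relaxed test, the last row requires $\theta<1/2$.}\label{tab:overview}
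\end{table}

Theorem~\ref{thm:upper} lowers both the number and the size of the random lattices in \cite{Kae24}. A lattice of size $p\asymp m/\log m$ is overloaded: on average, $\lambda=m/p\asymp\log m$ frequencies share one residue, so the usual union bound gives no information. We prove that, nevertheless, a fraction of about $\e^{-\lambda}$ of the mirror images of an index with many nonzero entries is free of aliasing, cf.\ Theorem~\ref{thm:poisson}. Only the generating vector is random in this statement.

Theorem~\ref{thm:lower} gives the matching lower bound. It allows any number of lattices, any prime sizes, generating vectors that are tailored to $I$, and unlimited reuse of each lattice. In particular, the test can require $n^{2-o(1)}$ nodes in dimension $d\le\log_2n$. Theorem~\ref{thm:composite} extends the bound to composite sizes, using index sets of very large degree. Theorem~\ref{thm:constant} determines the asymptotic constant $1/(2\ln2)$ in front of $2^s/s$ for the strict test, prime sizes, and random index sets of large degree.

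The closest earlier lower bounds that we know of concern single lattices. Moussa and Chkifa \cite[Section~3]{MoCh24} show that the size must be at least $m$ if all of $\Mir(I)$ is to be free of aliasing, and their general bound for the weaker plans B and C of \cite{KMNN21} is about $2n$. For unions of lattices that pass the aliasing test, we know of no earlier lower bound that is superlinear in $n$.

Several ideas in the proofs have a history. Our Poisson law is a discrete relative of Schmidt's theorem \cite{Sch58} on random Euclidean lattices that avoid a set whose volume is proportional to the dimension. Like Schmidt, we use a sieve that avoids most linearly dependent tuples. For a single index, aliasing is a question on random subset sums. Poisson estimates for these are due to Erd\H os and Hall \cite{ErHa78} and, for $\lambda\le(\log p)^{1/2-\varepsilon}$, to Ma and Tang \cite{MaTa26}, who also combine a sieve with a second moment. The main new step is Lemma~\ref{lem:parallel}, which controls linear dependencies in an arbitrary union of exponentially many mirror orbits. Finally, the test is a peeling process, and the factor $2^s/s$ is the one suggested by the 2-core threshold of fully random $2^{s-1}$-uniform hypergraphs, cf.~\cite{Mol05}. That threshold does not yield our lower bound, since the lattices may be chosen after $I$ is known.

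\begin{remark}
The aliasing test is sufficient for unique reconstruction, but it is not necessary. Our lower bounds do not apply to methods that solve general linear systems on the aliasing classes, such as the multiple shift methods in \cite{CDG25,DuDi26}. We make no claim about condition numbers. Moreover, the constants in Section~\ref{sec:upper} are large, so those results are of an asymptotic nature.
\end{remark}

Section~\ref{sec:pre} defines the test and provides two tools. The Poisson law and the upper bound follow in Section~\ref{sec:upper}, and the lower bounds and the sharp constant in Section~\ref{sec:lower}. Section~\ref{sec:num} returns to the numerical data of \cite{Kae24}.

\subsubsection*{Notation}
The number of nonzero entries of $\bk$ is $\|\bk\|_0$. We write
\[
\Mir(\bk):=\{(\sigma_1k_1,\dots,\sigma_dk_d)\colon\sigma_j\in\{-1,1\}\},\qquad
\Mir(I):=\bigcup_{\bk\in I}\Mir(\bk),
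\]
and call $N_I:=\max_{\bk\in I}\|\bk\|_\infty$ the degree of $I$. The rank-1 lattice of size $M$ with generating vector $\bz\in\Z^d$ is $\Lambda(\bz,M):=\{j\bz/M\bmod\bone\colon0\le j<M\}$. The \emph{nodes} of a family of lattices are the distinct points $(\cos2\pi t_1,\dots,\cos2\pi t_d)$, where $\boldsymbol t$ runs through the union of the lattices.

We denote the field with $p$ elements by $\F_p$. A prime $p$ is \emph{admissible} for $I$ if reduction modulo $p$ is injective on $\Mir(I)$. This is the hypothesis used in \cite[Theorem~4.2]{Kae24}, and every prime $p>2N_I$ satisfies it. If $p$ is admissible, then $2k_j\not\equiv0\pmod p$ for each nonzero entry $k_j$ of an index in $I$.

\section{Aliasing test, sieve, random signs}\label{sec:pre}

The three parts of this section are independent of each other.

\subsection{The aliasing test}\label{ssec:test}

Two frequencies $\bg,\bh\in\Z^d$ \emph{alias} on $\Lambda(\bz,M)$ if $\bg\cdot\bz\equiv\bh\cdot\bz\pmod M$. Let $\bk\in J\subset\N_0^d$. On a given lattice, we call $\bg\in\Mir(\bk)$
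\begin{itemize}
\item \emph{free in $J$} if it aliases with no element of $\Mir(J)\setminus\{\bg\}$,
\item \emph{weakly free in $J$} if it aliases with no element of $\Mir(J\setminus\{\bk\})$.
\end{itemize}
These are the conditions in \cite[(5.1)]{Kae24} and \cite[Remark~5.2]{Kae24}. Both are preserved when other indices are deleted from $J$.

A family of lattices passes the \emph{strict test} for $I$ if the indices can be ordered as $\bk_1,\dots,\bk_n$ such that, for each $i$, some element of $\Mir(\bk_i)$ is free in $\{\bk_i,\dots,\bk_n\}$ on some lattice of the family. The \emph{relaxed test} is defined in the same way with weakly free mirror images, so it is implied by the strict test. Every family certified in \cite[Sections~4 and~5]{Kae24} passes the relaxed test, and so does every lattice that satisfies one of the plans A, B, C of \cite{KMNN21}. For completeness, we recall why the test is sufficient, cf.~\cite[Section~3]{Kae24}.

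\begin{lemma}
The nodes of a family that passes the relaxed test for $I$ form a spatial discretization of $\CP(I)$.
\end{lemma}
\begin{proof}
The discrete Fourier coefficient with number $x$ of the samples $P(\cos(2\pi j\bz/M))$, $0\le j<M$, equals
\[
\sum_{\bl\in I}\hat c_{\bl}\,2^{-\|\bl\|_0/2}\,\bigl|\{\bh\in\Mir(\bl)\colon\bh\cdot\bz\equiv x\ (\mathrm{mod}\ M)\}\bigr|.
\]
If $\bg\in\Mir(\bk_i)$ is weakly free in $\{\bk_i,\dots,\bk_n\}$ and $x\equiv\bg\cdot\bz$, then $\hat c_{\bk_i}$ has a positive factor in this sum and no later coefficient occurs. Hence the coefficients can be computed one after another.
\end{proof}

\subsection{A sieve for hyperplanes}

Let $(\bv_e)_{e\in E}$ be a finite nonempty family of vectors in $\F_p^d$, possibly with repetitions, and let $E^*:=\{e\in E\colon\bv_e\ne\bzero\}$. We call $(e_1,\dots,e_r)\in E^r$ \emph{plain} if $\bv_{e_1},\dots,\bv_{e_r}$ are linearly independent and their span contains no $\bv_e$ with $e\in E^*\setminus\{e_1,\dots,e_r\}$. The empty tuple is plain.

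Ordinary inclusion--exclusion is unsuitable for our purpose, because each linear dependency inflates a term by a factor $p$. We use a truncated form of Whitney's broken circuit expansion instead, cf.~\cite{Whi32,Doh03}.

\begin{lemma}\label{lem:sieve}
Let $\mu:=|E|/p$, let $\delta_r$ be the fraction of tuples in $E^r$ that are not plain, and let $\bz$ be uniform in $\F_p^d$. Then, for each $t\in\N$,
\[
\bigl|\PP\{\bv_e\cdot\bz\ne0\text{ for all }e\in E^*\}-\e^{-\mu}\bigr|\le\sum_{r<t}\delta_r\frac{\mu^r}{r!}+2\,\frac{\mu^t}{t!}.
\]
\end{lemma}
\begin{proof}
We order $E^*$ linearly. A subset $\{e_1>\dots>e_r\}$ is called \emph{leading} if, for each $i$, the element $e_i$ is the smallest $e\in E^*$ with $\bv_e\in\sspan\{\bv_{e_1},\dots,\bv_{e_i}\}$. The vectors of a leading set are linearly independent, since $e_i<e_{i-1}$ excludes $\bv_{e_i}$ from the span of its predecessors. The entries of a plain tuple form a leading set. Thus the number $w_r$ of leading sets of cardinality $r$ satisfies
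\begin{equation}\label{eq:wr}
(1-\delta_r)\frac{\mu^r}{r!}\le\frac{w_r}{p^r}\le\frac{\mu^r}{r!}.
\end{equation}
Let $F:=\{e\in E^*\colon\bv_e\cdot\bz=0\}$, and let $w_r(\bz)$ count the leading sets of cardinality $r$ that are contained in $F$. Linear independence gives $\E\,w_r(\bz)=w_rp^{-r}$.

If $F$ is empty, then $\sum_{r<t}(-1)^rw_r(\bz)=1$. Otherwise, let $f:=\min F$. Every $e\in E^*$ whose vector lies in the span of vectors from $F$ belongs to $F$. Hence adding or deleting $f$ maps leading subsets of $F$ to leading subsets of $F$. All terms of the alternating sum cancel in pairs, except for the sets of cardinality $t-1$ that do not contain $f$, and there are at most $w_t(\bz)$ of those. Taking expectations yields
\[
\Bigl|\PP\{F=\emptyset\}-\sum_{r<t}(-1)^rw_rp^{-r}\Bigr|\le w_tp^{-t}.
\]
The assertion follows from \eqref{eq:wr} and $|\e^{-\mu}-\sum_{r<t}(-\mu)^r/r!|\le\mu^t/t!$.
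\end{proof}

\subsection{Random signs}

For $K\in\N$ we fix the constants
\begin{equation}\label{eq:const}
\kappa:=K+2,\qquad\tau:=4^{\kappa+1},\qquad\gamma\in(0,1)\ \text{ with }\ \bigl(2^{\kappa+1}\e\tau/\gamma\bigr)^{\gamma}\le2.
\end{equation}
The first lemma is the Littlewood--Offord inequality modulo $p$ in the form that we need, with the usual Fourier proof, cf.~\cite{Hal77}.

\begin{lemma}\label{lem:LO}
Let $p\ge\tau$ be prime, $0\le r\le\tau$, $\beta_1,\dots,\beta_r\in\F_p\setminus\{0\}$, and $x\in\F_p$. For independent uniform signs $\sigma_i$ we have $\PP\{\sum_{i=1}^r\sigma_i\beta_i=x\}\le2^{-\kappa r/\tau}$.
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. For $r\ge1$ the probability is at most $1/2$, which suffices for $r\le16$ because $16\kappa\le\tau$. Fourier inversion and H\"older's inequality bound the probability by
\[
\frac1p\sum_{y\in\F_p}\prod_{i=1}^r\Bigl|\cos\frac{2\pi\beta_iy}p\Bigr|
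\le\frac1p\sum_{|y|<p/2}\cos^r\frac{\pi y}p
\le\frac1p+\int_{-\infty}^\infty\e^{-r\pi^2u^2/2}\,\mathrm du\le\frac2{\sqrt r}.
\]
Finally, the inequality $\frac12\log_2r-1\ge\kappa r/\tau$ holds for $r=16$ and for $r=\tau$, and hence in between by concavity.
\end{proof}

In the next lemma the coefficients may depend on the signs. As in Odlyzko's work on spans of random sign vectors \cite{Odl88}, the point is that they are determined by few coordinates.

\begin{lemma}\label{lem:span}
Let $s\in\N$, let $J\subset\N_0^d$ be finite with $\|\bk\|_0\ge s$ for all $\bk\in J$, and let $p\ge\tau$ be admissible for $J$. We fix $\bx,\by\in\F_p^d$ and not necessarily distinct $\bk_1,\dots,\bk_R\in J$, where $R+1\le\gamma s$, and draw $\bu_i\in\Mir(\bk_i)$ independently and uniformly. Then the probability that
\begin{equation}\label{eq:span}
\by=\beta_0\bx+\sum_{i=1}^R\beta_i\bu_i\quad\text{in }\F_p^d
\end{equation}
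has a solution with at least $\tau$ nonzero numbers among $\beta_1,\dots,\beta_R$ is at most $2^{-(K+1)s}$.
\end{lemma}
\begin{proof}
We fix $B\subset\{1,\dots,R\}$ with $|B|=\tau$ and consider solutions that have no zero on $B$. Let $r_j\le\tau$ be the number of $i\in B$ for which the $j$th entry of $\bk_i$ is nonzero. Since $\sum_jr_j\ge\tau s$, we can fix a set $H$ of at most $\tau s$ coordinates with $\sum_{j\in H}r_j\ge\tau s$.

We reveal the signs coordinate by coordinate. Let $V_j\subset\F_p^{R+1}$ be the solution set of the first $j$ equations in \eqref{eq:span}. Let $C_j$ be the event that $V_{j-1}$ contains a vector without zeros on $B$ and that the lexicographically first such vector solves the $j$th equation. This vector depends only on the earlier coordinates. Given these, and given the $j$th signs of the $\bu_i$ with $i\notin B$, the event $C_j$ has probability at most $2^{-\kappa r_j/\tau}$ by Lemma~\ref{lem:LO}. Hence, for each fixed $H'\subset H$,
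\[
\PP\Bigl(\bigcap_{j\in H\setminus H'}C_j\Bigr)\le2^{-\kappa(s-|H'|)}.
\]
Assume that $V_d$ contains a vector without zeros on $B$. Then $C_j$ occurs whenever $V_j=V_{j-1}$. The $V_j$ are nested nonempty affine spaces, so $V_j\ne V_{j-1}$ happens at most $R+1\le\gamma s$ times. There are at most $2^{\gamma s}$ sets $B$ and at most $(\e\tau/\gamma)^{\gamma s}$ sets $H'\subset H$ with $|H'|\le\gamma s$. By \eqref{eq:const}, the total probability is at most
\[
2^{\gamma s}(\e\tau/\gamma)^{\gamma s}\,2^{-\kappa(s-\gamma s)}\le2^{s-\kappa s}=2^{-(K+1)s}.\qedhere
\]
\end{proof}

\section{Theory on overloaded rank-1 lattices}\label{sec:upper}

Up to and including Theorem~\ref{thm:poisson}, we consider numbers $K,s\in\N$, an index set $J\subset\N_0^d$, and a prime $p$ such that
\begin{equation}\label{eq:setting}
\|\bl\|_0\ge s\ \text{ for all }\bl\in J,\qquad|\Mir(J)|\le2^{Ks},\qquad p\text{ is admissible for }J.
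\end{equation}
We regard $S:=\Mir(J)$ as a subset of $\F_p^d$ and fix $\bk\in J$ and $q\in\{1,2\}$. For $\bg_1,\dots,\bg_q\in\Mir(\bk)$ we define
\begin{equation}\label{eq:family}
E:=\{1,\dots,q\}\times S,\qquad\bv_{(a,\bh)}:=\bh-\bg_a\in\F_p^d.
\end{equation}
Then $\bg_1,\dots,\bg_q$ are all free in $J$ on $\Lambda(\bz,p)$ if and only if $\bv_e\cdot\bz\ne0$ for all $e\in E^*$. In view of Lemma~\ref{lem:sieve}, we have to show that most tuples are plain.

A \emph{context} of length $r$ is a tuple $\xi=(\bg_1,\dots,\bg_q,e_1,\dots,e_r)\in\Mir(\bk)^q\times E^r$. It defines an equivalence relation on $E$ by
\[
e\sim_\xi e'\quad:\Longleftrightarrow\quad\bv_{e'}\in\alpha\bv_e+\sspan\{\bv_{e_1},\dots,\bv_{e_r}\}\ \text{ for some }\alpha\in\F_p\setminus\{0\}.
\]
A single relation $e\sim_\xi e'$ may involve only a few vectors, and its probability is then too large for a union bound over $e'$. However, if such relations were frequent, one could concatenate many of them, and the resulting long relation is covered by Lemma~\ref{lem:span}.

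\begin{lemma}\label{lem:parallel}
Assume \eqref{eq:setting}, $p\ge\tau$, and $\tau(r+2)+1\le\gamma s$. Let a context $\xi$ of length $r$ and $e\in E$ be drawn independently and uniformly. Then the probability $\delta$ that $e\sim_\xi e'$ for some $e'\ne e$ satisfies $\delta\le2^{-s/\tau}$.
\end{lemma}
\begin{proof}
Let $\bA_\xi$ be the real $E\times E$ matrix whose entry at $(e,e')$ is $1/(\nu-1)$ if $e\ne e'$ belong to the same class of cardinality $\nu$, and zero otherwise. It is symmetric. The sum of row $e$ is $0$ if $e$ is alone in its class, and $1$ otherwise. We put $\bA:=\E\bA_\xi$ and use the inner product given by the uniform probability measure on $E$, so that $\delta=\langle\bone,\bA\bone\rangle$. Since $\tau$ is even, the spectral theorem and Jensen's inequality give
\[
\delta^\tau\le\langle\bone,\bA^\tau\bone\rangle=\E\langle\bone,\bA_{\xi_1}\cdots\bA_{\xi_\tau}\bone\rangle
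\]
with independent uniform contexts $\xi_1,\dots,\xi_\tau$. The entries of $\bA_{\xi_1}\cdots\bA_{\xi_\tau}\bone$ lie in $[0,1]$. Therefore $\delta^\tau$ is at most the probability that an independent uniform $e^{(0)}\in E$ is the start of a chain
\[
e^{(0)}\sim_{\xi_1}e^{(1)}\sim_{\xi_2}\dots\sim_{\xi_\tau}e^{(\tau)},\qquad e^{(i-1)}\ne e^{(i)}.
\]
Consider one link $(a,\bh)\sim_\xi(a',\bh')$ of such a chain and write $e_i=(a_i,\bh_i)$ for the entries of its context. Then
\[
\bh'=\alpha\bh+\Bigl[\bg_{a'}-\alpha\bg_a+\sum_{i=1}^r\beta_i(\bh_i-\bg_{a_i})\Bigr],\qquad\alpha\ne0.
\]
We collect the terms in the bracket as a formal linear combination of the $q+r$ symbols $\bg_1,\dots,\bg_q,\bh_1,\dots,\bh_r$. If all its coefficients were zero, we would obtain first $\beta_1=\dots=\beta_r=0$, then $a=a'$ and $\alpha=1$, and finally $\bh'=\bh$. This is excluded, so at least one coefficient is nonzero.

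Write $e^{(i)}=(a^{(i)},\bh^{(i)})$. All factors $\alpha$ are nonzero, and different links use different symbols. Substituting the links into each other thus expresses $\bh^{(\tau)}$ as a multiple of $\bh^{(0)}$ plus a linear combination of the $R=\tau(q+r)$ vectors in the contexts, with at least $\tau$ nonzero coefficients. We condition on $e^{(0)}$ and on the indices in $J$ of which these $R$ vectors are mirror images. The vectors are then distributed as in Lemma~\ref{lem:span}. A union bound over the at most $2^{Ks}$ possible values of $\bh^{(\tau)}\in S$ yields $\delta^\tau\le2^{-s}$.
\end{proof}

\begin{theorem}\label{thm:poisson}
For each $K\in\N$ there are $c_K\in(0,1)$ and $s_K$ with the following property. Assume \eqref{eq:setting}, $s\ge s_K$, and $\lambda:=|\Mir(J)|/p\le c_Ks$. Let $\bk\in J$, let $\bz$ be uniform in $\F_p^d$, and let $Y$ be the fraction of the elements of $\Mir(\bk)$ that are free in $J$ on $\Lambda(\bz,p)$. Then
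\[
\E\bigl(\e^\lambda Y-1\bigr)^2\le\e^{-c_Ks}.
\]
\end{theorem}
\begin{proof}
We put $c_K:=\gamma/(60\tau)$ and $t:=\lfloor\gamma s/(2\tau)\rfloor$. For large $s$ we have $t\ge20c_Ks$, $\tau t+1\le\gamma s$, and $p\ge2^s/s\ge\tau$.

Let $1\le r<t$, and draw $\bg_1,\dots,\bg_q\in\Mir(\bk)$ and $e_1,\dots,e_r\in E$ independently and uniformly. We claim that $(e_1,\dots,e_r)$ is plain if $\bv_{e_1}\ne\bzero$ and each $e_i$ is alone in its class for the context $(\bg_1,\dots,\bg_q,e_1,\dots,e_{i-1})$. Let $U_i:=\sspan\{\bv_{e_1},\dots,\bv_{e_i}\}$. If $\bv_{e_i}\in U_{i-1}$ for some $i\ge2$, then the class of $e_i$ contains the two distinct elements $e_1$ and $(1,\bg_1)$, a contradiction. So the vectors are linearly independent. Any nonzero $\bv_e\in U_r$ lies in some $U_i\setminus U_{i-1}$. Then $e$ is in the class of $e_i$, i.e., $e=e_i$. This proves the claim.

We have $\PP\{\bv_{e_1}=\bzero\}=1/|S|\le2^{-s}$. By Lemma~\ref{lem:parallel}, the tuple fails to be plain with probability at most $2^{-s}+r2^{-s/\tau}\le t2^{-s/\tau}$. We apply Lemma~\ref{lem:sieve} to the family \eqref{eq:family}, for which $\mu=q\lambda$, and average over $\bg_1,\dots,\bg_q$. For $q\in\{1,2\}$ this gives
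\[
\bigl|\E Y^q-\e^{-q\lambda}\bigr|\le t\,2^{-s/\tau}\e^{2\lambda}+2\Bigl(\frac{2\e\lambda}t\Bigr)^t\le(t+2)\,\e^{-18c_Ks}=:\eta,
\]
where we used $2^{-s/\tau}\le\e^{-20c_Ks}$ and $2\e\lambda/t\le\e/10\le\e^{-1}$. Consequently,
\[
\E\bigl(\e^\lambda Y-1\bigr)^2\le3\eta\,\e^{2\lambda}\le3(t+2)\,\e^{-16c_Ks}\le\e^{-c_Ks}
\]
for large $s$.
\end{proof}

A general index set also contains indices with few nonzero entries. If $n\le m^{1-\theta}$, these contribute little to $\Mir(I)$ and can be treated last.

\begin{theorem}\label{thm:upper}
For each $\theta\in(0,1)$ there are $c>0$ and $m_0$ with the following property. Let $I\subset\N_0^d$ be finite with $m=|\Mir(I)|\ge m_0$ and $n=|I|\le m^{1-\theta}$, and let
\[
p\ge\frac m{c\ln m}
\]
be a prime that is admissible for $I$. If $\bz_1,\dots,\bz_L$ are independent and uniform in $\{0,\dots,p-1\}^d$, then the lattices $\Lambda(\bz_\ell,p)$, $\ell=1,\dots,L$, pass the strict test for $I$ with probability at least $1-nm^{-cL}$.
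\end{theorem}
\begin{proof}
We put $K:=\lceil2/\theta\rceil$, $s:=\lceil\frac\theta2\log_2m\rceil$, and $c:=c_K\theta/8$, and we split $I$ into $J:=\{\bk\in I\colon\|\bk\|_0\ge s\}$ and $J':=I\setminus J$. Then $J$ satisfies \eqref{eq:setting}, and
\[
\lambda:=\frac{|\Mir(J)|}p\le c\ln m\le\frac{c_Ks}4,\qquad
\frac{|\Mir(J')|}p\le\frac{2^{s-1}n}p\le m^{-\theta/2}\ln m\le m^{-4c}\ln m.
\]
We first consider one random lattice. Since $p$ is admissible, two distinct elements of $\Mir(I)$ alias with probability $1/p$.

For $\bk\in J$, let $Y$ be as in Theorem~\ref{thm:poisson}, and let $Z$ be the fraction of the elements of $\Mir(\bk)$ that alias with an element of $\Mir(J')$. Then $\E Z\le|\Mir(J')|/p$. If no mirror image of $\bk$ is free in $I$, then $Y\le Z$, and so $Y\le\e^{-\lambda}/2$ or $Z\ge\e^{-\lambda}/2$. By Theorem~\ref{thm:poisson} and Markov's inequality, this has probability at most
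\[
4\e^{-c_Ks}+2\e^\lambda m^{-4c}\ln m\le4m^{-4c}+2m^{-3c}\ln m\le m^{-c}
\]
for large $m$. An index $\bk\in J'$ fails to be free in $J'$ with probability at most $|\Mir(J')|/p\le m^{-c}$.

Thus, with probability at least $1-nm^{-cL}$, no index fails on all $L$ lattices. In that case any order that lists $J$ before $J'$ verifies the strict test.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $\theta\in(0,1)$ and $A>0$. Assume $m\ge m_0$, $n\le m^{1-\theta}$, and $N_I\le Am/\ln m$. Then $L=\lceil2/c\rceil$ random lattices of a suitable prime size $p>m/\ln m$ pass the strict test with probability at least $1-1/m$, and they have at most $C\,m/\ln m$ nodes. The constant $C$ depends only on $\theta$ and $A$.
\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm:upper} to the smallest prime $p>\max(1/c,2A)\,m/\ln m$, which is admissible. There are at most $Lp$ nodes, and Bertrand's postulate bounds $p$.
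\end{proof}

Note that none of the constants depends on the dimension $d$.

\section{Limits of the aliasing test}\label{sec:lower}

We work in dimension $d=s$ with unions of random blocks. Let $b\in\{1,2\}$ and $G,N\in\N$, and draw numbers $a_{i,j,\nu}$, where $i\le G$, $j\le s$, $\nu\le b$, independently and uniformly from $\{1,\dots,N\}$. We define
\begin{equation}\label{eq:model}
B_i:=\prod_{j=1}^s\{a_{i,j,\nu}\colon\nu\le b\},\qquad I:=\bigcup_{i=1}^GB_i,\qquad D:=(2b)^s,\quad n:=b^sG,\quad m:=DG.
\end{equation}
For $b=1$ these are $n$ independent random indices. The blocks for $b=2$ prevent the relaxed test from profiting from zero entries in the generating vectors. Throughout this section, $\varepsilon\in(0,1)$ is fixed and
\begin{equation}\label{eq:range}
G\ge s^5,\qquad N\ge\frac{10\,m}{\varepsilon s}.
\end{equation}
Asymptotic statements refer to $s\to\infty$ and are uniform in $G$ and $N$. \emph{With high probability} means with probability tending to one.

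Some block has fewer than $b^s$ elements with probability at most $Gs/N\le s^2/D$. Two of the blocks intersect with probability at most $G^2(4/N)^s\le16(4/N)^{s-2}$. Hence, with high probability, the blocks are disjoint, $|I|=n$, and $|\Mir(I)|=m=2^sn$. We then call $I$ \emph{nondegenerate}.

\subsection{Prime lattice sizes}

Let $p\le\rho N$ be an odd prime, where $\rho\le1/2$. Each $a_{i,j,\nu}$ takes each residue modulo $p$ with a probability in $[(1-\rho)/p,(1+\rho)/p]$. We condition on all but one or two of these variables and obtain
\begin{equation}\label{eq:forms}
\frac{1-\rho}p\le\PP\{f=x\}\le\frac{1+\rho}p,\qquad\PP\{f=x,\ f'=x'\}\le\frac{(1+\rho)^2}{p^2}
\end{equation}
for all $x,x'\in\F_p$, every nonzero linear form $f$ over $\F_p$ in the variables, and every form $f'$ that is linearly independent of $f$.

Now let all entries of $\bz$ be nonzero modulo $p$. The residues $\bh\cdot\bz$, $\bh\in\Mir(B_i)$, are the values of the $D$ linear forms
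\begin{equation}\label{eq:patterns}
\sum_{j=1}^s\sigma_jz_ja_{i,j,\nu_j},\qquad\sigma_j\in\{-1,1\},\quad\nu_j\le b.
\end{equation}
These forms are distinct and nonzero. Two of them are linearly independent unless one is the negative of the other. We say that $B_i$ \emph{hits} $W\subset\F_p$ if one of them takes a value in $W$.

\begin{lemma}\label{lem:hit}
In this situation, let $\emptyset\ne W\subset\F_p$ and $u:=D|W|/(2p)$. Then $B_i$ hits $W$ with probability at least $(1-\rho)u/(1+5u)$.
\end{lemma}
\begin{proof}
Let $X$ count the forms \eqref{eq:patterns} with $\sigma_1=1$ that take a value in $W$. The $D/2$ forms with $\sigma_1=1$ are pairwise linearly independent, so \eqref{eq:forms} gives $\E X\ge(1-\rho)u$ and $\E X^2\le\E X+(1+\rho)^2u^2\le(1+5u)\,\E X$. The assertion follows from $\PP\{X>0\}\ge(\E X)^2/\E X^2$.
\end{proof}

There are too many families of lattices, and too many orders of $I$, for a direct union bound. We avoid it by stopping the test early and looking only at the lattice that has been most productive per node up to that moment.

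\begin{theorem}\label{thm:lower}
Let $I$ be given by \eqref{eq:model} and \eqref{eq:range}. We consider the strict test if $b=1$ and the relaxed test if $b=2$. With high probability, every family of rank-1 lattices of prime sizes that passes the test for $I$ has more than
\[
X_0:=(1-\varepsilon)\,\frac m{2\ln D}=(1-\varepsilon)\,\frac{2^sn}{2s\ln(2b)}
\]
nodes.
\end{theorem}
\begin{proof}
We put $r:=\lfloor G/s^2\rfloor$ and $\phi:=r/X_0$. For large $s$ we have $1\le1/\phi\le s^2D$. For an odd prime $p\le2X_0+1$, let $w=w(p):=\lceil\phi(p-1)/2\rceil$, so that $1\le w\le r$. We call a triple $(p,\bz,W)$ \emph{bad} if $p\le2X_0+1$ is an odd prime, $\bz\in(\F_p\setminus\{0\})^s$, the set $W\subset\F_p$ is a union of $w(p)$ distinct classes $\{x,-x\}$, and at most $r$ blocks hit $W$. The class $\{0\}$ is allowed.

\emph{Step 1: If $I$ is nondegenerate and a family with at most $X_0$ nodes passes the test, then a bad triple exists.}
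We call $\Lambda(\bz,p)$ \emph{full} if $p$ is odd and no entry of $\bz$ is divisible by $p$. A full lattice has exactly $(p-1)/2$ nodes other than the corner $\bone$. If two full lattices share such a node, then their sizes agree, and their generating vectors agree modulo $p$ up to a nonzero factor and sign changes of the entries. Each $\Mir(\bk)$ is invariant under sign changes, so one of the two lattices can be dropped without affecting the test. Hence we may assume that the sizes $p_\ell$ of the full lattices in the family satisfy
\begin{equation}\label{eq:budget}
\sum_\ell\frac{p_\ell-1}2\le X_0.
\end{equation}

We fix an order of $I$ that verifies the test. For each block, we take its first index in this order, together with a mirror image $\bg$ and a lattice $\Lambda(\bz,p)$ by which this index is discarded. This lattice is full. Indeed, let first $b=1$. If $p=2$ or $z_j\equiv0$, then $\bg$ aliases with the vector obtained by changing the sign of $g_j$. Now let $b=2$, and note that the whole block is still present. If $z_j\equiv0$, we replace $g_j$ by the other value that the block has in coordinate $j$ and obtain an aliasing mirror image of another index. If $p=2$, such a replacement in the first, the second, or both of these coordinates preserves the residue.

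We keep the $r$ blocks whose first indices come earliest, and let $r_\ell$ be the number of these blocks that use the $\ell$th full lattice. By the definition of the test, the residue $\bg\cdot\bz$ chosen for a block is not hit by any block that starts later. Mirrored sets are symmetric, so the same is true for $-\bg\cdot\bz$. On the $\ell$th lattice we therefore obtain $r_\ell$ distinct classes $\{x,-x\}$, and none of them is hit by the other $G-r$ blocks. Since $\sum_\ell r_\ell=r=\phi X_0$, inequality \eqref{eq:budget} provides an $\ell$ with $r_\ell\ge\phi(p_\ell-1)/2$, i.e., $r_\ell\ge w(p_\ell)$. Any $w(p_\ell)$ of its classes give a bad triple.

\emph{Step 2: With high probability, no triple is bad.}
We fix $p$, $\bz$, and $W$. For large $s$ we have $p\le m/\ln D\le\varepsilon N/2$, so Lemma~\ref{lem:hit} applies with $\rho=\varepsilon/2$. From $|W|\ge2w-1$ and $p\le1+2w/\phi\le(2w+1)/\phi$ we get
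\[
\frac{D|W|}{2p}\ge\frac{2w-1}{2w+1}\,u_0,\qquad u_0:=\frac{D\phi}2=\frac{r\ln D}{(1-\varepsilon)G}=\OO(1/s).
\]
The bound in Lemma~\ref{lem:hit} increases with $u$, and $(1-\varepsilon/2)/(1-\varepsilon)\ge1+\varepsilon/2$. For large $s$, the number $H$ of blocks that hit $W$ is thus binomially distributed with mean at least
\[
\mu_w:=\Bigl(1+\frac\varepsilon3\Bigr)\frac{2w-1}{2w+1}\,r\ln D.
\]
Markov's inequality gives
\[
\PP\{H\le r\}\le s^r\,\E s^{-H}\le s^r\e^{-(1-1/s)\mu_w}=\exp\bigl(-\mu_w+o(r\ln D)\bigr).
\]
Since $(p+1)/2\le p-1\le2w/\phi$, the number of sets $W$ for given $p$ is
\[
\binom{(p+1)/2}w\le(2\e/\phi)^w\le(2\e s^2D)^w\le\exp\bigl(w\ln D+o(r\ln D)\bigr).
\]
The function $w\mapsto(1+\frac\varepsilon3)\frac{2w-1}{2w+1}-\frac wr$ is concave. For large $s$ it is at least $\varepsilon/4$ at $w=1$ and at $w=r$, and hence on $[1,r]$. A given pair $(p,\bz)$ therefore belongs to a bad triple with probability at most $\exp(-(\varepsilon/4-o(1))\,r\ln D)$. There are at most $m^{s+1}$ pairs, and $G\ge s^5$ implies
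\[
\ln m^{s+1}=(s+1)(\ln D+\ln G)=o(r\ln D).
\]
A union bound completes the proof.
\end{proof}

\begin{remark}
A bound of this kind cannot hold for every index set. For $I=\{0,1\}^d$ we have $n=2^d$ and $m=3^d$. A single lattice with $\bz=(1,2,\dots,2^{d-1})$ and a prime size $p>2^{d+1}$ passes the strict test, because each $\bk$ is free among the remaining indices when $I$ is ordered by decreasing $\bk\cdot\bz$. So $\OO(n)$ nodes suffice for this set.
\end{remark}

\subsection{Arbitrary lattice sizes}

All lattices constructed in \cite{Kae24} have prime sizes. For composite sizes, the cosine transform may identify many more than two lattice points, and \eqref{eq:budget} is no longer available. A dilation of the index set removes this advantage. We put
\[
Q:=\prod_{\substack{q\le\sqrt m\\q\text{ prime}}}q^{\lfloor2\log_qm\rfloor},
\]
so that $\ln Q=\OO(\sqrt m)$. The set $QI:=\{Q\bk\colon\bk\in I\}$ has as many indices and mirror images as $I$.

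\begin{theorem}\label{thm:composite}
In the situation of Theorem~\ref{thm:lower}, with high probability every family of rank-1 lattices of arbitrary sizes that passes the test for $QI$ has more than $X_0$ nodes.
\end{theorem}
\begin{proof}
Let $\Lambda(\bz,M)$ belong to a family that passes the test for $QI$ with at most $X_0\le m/s$ nodes. Cancelling a common divisor of $M,z_1,\dots,z_s$ changes neither the nodes nor the aliasing, so we assume that there is none. The lattice then has $M$ distinct points. The cosine transform identifies at most $2^s$ points, which gives $M\le2^sm\le m^2$. We write $M=M_1M_2$, where $M_1$ collects the prime factors up to $\sqrt m$. Then $M_1$ divides $Q$, and $M_2$ is coprime to $Q$.

Assume that $M_2$ is divisible by a product $M'=q_1q_2$ of two primes, possibly equal. Let $u,u'$ be units modulo $M'$ such that the lattice points $u\bz/M'$ and $u'\bz/M'$ give the same node. Then $uz_j\equiv\pm u'z_j$, and so $(u^2-u'^2)z_j\equiv0\pmod{M'}$ for all $j$. This implies $u^2\equiv u'^2\pmod{M'}$, which leaves at most four values of $u'$ for each $u$. There are thus at least $(q_1-1)(q_2-1)/4\ge(\sqrt m-1)^2/4$ nodes, which exceeds $m/s$ for large $s$.

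Hence $M_2$ is prime or equal to $1$. For $\bv\in\Z^s$ we have $Q\bv\cdot\bz\equiv0\pmod M$ if and only if $\bv\cdot\bz\equiv0\pmod{M_2}$. So the sublattices $\Lambda(\bz,M_2)\subset\Lambda(\bz,M)$ pass the test for $I$ with at most $X_0$ nodes. A lattice of size $1$ may be written as $\Lambda(\bzero,2)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

Together with Section~\ref{sec:upper}, we obtain matching bounds.

\begin{corollary}\label{cor:tight}
Let $K\in\N$ be fixed, and let $I$ be given by \eqref{eq:model} with $s^5\le G\le2^{Ks}$ and $N=\lceil20m/s\rceil$. We consider the strict test if $b=1$ and either test if $b=2$. With high probability, $n\le m^{1-1/(K+2)}$, $N_I=\OO(m/\ln m)$, and the least number of nodes of a family of lattices of prime sizes that passes the test for $I$ lies between
\[
\frac m{4\ln m}\qquad\text{and}\qquad C_K\,\frac m{\ln m}.
\]
The same bounds on the number of nodes hold for $QI$ and lattices of arbitrary sizes.
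\end{corollary}
\begin{proof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:composite} with $\varepsilon=1/2$, since $D\le m$. The bounds on $n$ and $N_I$ follow from $m=2^sn\le2^{(K+2)s}$, so Corollary~\ref{cor:upper} applies to $I$. The prime used there exceeds $\sqrt m$ and does not divide $Q$. The same lattices therefore pass the test for $QI$.
\end{proof}

For $b=2$ and $G=s^5$ we have $n=2^ss^5$ and $m=4^ss^5$. Even the relaxed test then requires $n^{2-o(1)}$ nodes, in dimension $s\le\log_2n$.

\subsection{The sharp constant for random index sets}

For $b=1$ the constant in Theorem~\ref{thm:lower} is attained, and one lattice does almost all of the work.

\begin{theorem}\label{thm:constant}
Let $\varepsilon\in(0,1)$ and $K\in\N$ be fixed. Let $I$ consist of $n$ independent uniform indices from $\{1,\dots,N\}^s$, where $s^5\le n\le2^{Ks}$ and $N\ge10\cdot2^sn/(\varepsilon s)$. With high probability, the least number of nodes of a family of lattices of prime sizes that passes the strict test for $I$ lies between
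\[
(1-\varepsilon)\,\frac{2^sn}{2s\ln2}\qquad\text{and}\qquad(1+\varepsilon)\,\frac{2^sn}{2s\ln2}.
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, the prime number theorem provides a prime $p$ with
\[
\Bigl(1+\frac\varepsilon2\Bigr)\frac m{s\ln2}\le p\le\Bigl(1+\frac{2\varepsilon}3\Bigr)\frac m{s\ln2},
\]
and we use the lattice $\Lambda(\bone,p)$. Then \eqref{eq:forms} holds with $\rho=\varepsilon/4$. We put $u:=2^s/p$, so that $nu\le s\ln2/(1+\varepsilon/2)$ and $u\le s/n$.

We fix one of the random indices, say $\bk$. By \eqref{eq:forms}, the expected fraction of its mirror images that alias with another mirror image of $\bk$ is at most $2u$. Except with probability $4u$, at least half of them do not. The residues of those are distinct and nonzero, and they form a symmetric set. We condition on such a $\bk$ and select a set $V$ of $2^{s-2}$ of these residues, no two of which are opposite.

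Let $\chi_x$ be the indicator of the event that none of the other $n-1$ indices hits $x\in V$, and let $\pi_x:=\E\chi_x$. By \eqref{eq:forms}, a single index hits $x$ with a probability $\zeta_x\le(1+\rho)u$. Since $(1+\varepsilon/4)/(1+\varepsilon/2)\le1-\varepsilon/6$ and $u\to0$, we obtain
\[
\pi_x=(1-\zeta_x)^{n-1}\ge2^{-(1-\varepsilon/7)s}
\]
for large $s$. Distinct $x,x'\in V$ can only be the values of two linearly independent forms \eqref{eq:patterns}. A single index thus hits both with probability at most $4u^2$, and it misses both with probability at most $(1-\zeta_x)(1-\zeta_{x'})+4u^2$. This yields $\E\chi_x\chi_{x'}\le\pi_x\pi_{x'}\exp(5nu^2)$ for large $s$. The random variable $|V|^{-1}\sum_{x\in V}\chi_x/\pi_x$ has mean $1$ and variance at most
\[
2^{2-\varepsilon s/7}+\exp(5nu^2)-1=\OO(s^{-3}).
\]
By Chebyshev's inequality, and including the exceptional probability $4u$, some mirror image of $\bk$ is free in $I$ with probability $1-\OO(s^{-3})$. So the set $I'$ of the indices without such a mirror image satisfies $\E|\Mir(I')|=\OO(ms^{-3})$.

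We fix a prime $p'\in[ms^{-5/2},2ms^{-5/2}]$. By Markov's inequality, $|\Mir(I')|\le p'/2$ with high probability. The prime $p'$ is admissible for $I$ unless it divides an entry of an index or two indices agree modulo $p'$ up to signs. This has probability at most $2ns/p'+n^2(4/p')^s=o(1)$. If both properties hold, then each $\bk\in I'$ is free in $I'$ on a random lattice of size $p'$ with probability at least $1/2$. As $n\le2^{Ks}$, there are $Ks+1$ lattices of size $p'$ such that each $\bk\in I'$ is free in $I'$ on one of them. Together with $\Lambda(\bone,p)$ they pass the strict test, and the number of nodes is at most
\[
\frac{p+1}2+(Ks+1)p'\le\Bigl(1+\frac{2\varepsilon}3+o(1)\Bigr)\frac m{2s\ln2}.\qedhere
\]
\end{proof}

\section{Comparison to numerical tests}\label{sec:num}

This section is heuristic and is not used in any proof. The experiment in \cite[Section~6.3]{Kae24} has $d=25$, degree at most $1024$, and $s\le9$ nonzero entries per index, so it lies outside the range of our theorems. The Poisson law nevertheless predicts its outcome well.

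In each round, the algorithm of \cite[Section~5.2.3]{Kae24} searches for a small lattice that discards half of the remaining indices. An index has $2^{s-1}$ pairs $\pm\bg$ of mirror images. If we treat these pairs as independently free with probability $\e^{-\lambda}$, then the algorithm works at the load $\lambda_s$ given by $(1-\e^{-\lambda_s})^{2^{s-1}}=1/2$. Round $i=0,1,\dots$ uses about $2^{s-i}n/(2\lambda_s)$ nodes. Summation suggests the oversampling factor
\begin{equation}\label{eq:prediction}
\frac{|\SX|}n\approx\frac{2^s}{\lambda_s},\qquad\lambda_s=-\ln\bigl(1-2^{-2^{1-s}}\bigr).
\end{equation}
This formula has no fitted parameter, and it agrees with the reported values to within $2\%$, cf.\ Table~\ref{tab:num}. Since $\lambda_s=s\ln2+\OO(1)$, it suggests that this algorithm uses asymptotically twice the optimal number of nodes on the index sets of Theorem~\ref{thm:constant}.

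\begin{table}[htb]
\centering\small
\begin{tabular}{lrrrrrrrr}
\toprule
$s$&2&3&4&5&6&7&8&9\\
\midrule
prediction \eqref{eq:prediction}&3.257&4.352&6.428&10.12&16.65&28.25&49.03&86.59\\
\cite[Figure~6.3]{Kae24}&3.205&4.302&6.375&10.05&16.55&28.07&48.76&86.15\\
\bottomrule
\end{tabular}
\caption{\small Predicted oversampling factors and those reported in \cite{Kae24} for $n=2^{16}$.}\label{tab:num}
\end{table}

\section*{Conclusion}

When the mirrored index set is larger than the index set by a power, and the degree is $\OO(m/\log m)$, the aliasing test can always be passed with $\OO(m/\log m)$ nodes on a bounded number of random lattices. In the worst case, no choice of lattices of prime sizes improves on this order, and for dilated index sets composite sizes do not help either. Any general method that removes the exponential oversampling factor must therefore establish full column rank by other means.

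Two questions remain open. We do not know whether $\OO(2^sn/s)$ nodes suffice for all sets of moderate degree with $s$ active variables when $s^{-1}\log n$ is unbounded, since our constants deteriorate with $K$. We also do not know the worst case constant, for which Theorem~\ref{thm:constant} only covers random index sets.

{\small
\begin{thebibliography}{99}

\bibitem{CDG25}
M.~Cai, J.~Dick, and T.~Goda.
\newblock A lattice algorithm with multiple shifts for function approximation in Korobov spaces.
\newblock arXiv:2511.09071, 2025.

\bibitem{ChDo23}
A.~Chkifa and M.~Dolbeault.
\newblock Randomized least-squares with minimal oversampling and interpolation in general spaces.
\newblock arXiv:2306.07435, 2023.

\bibitem{Doh03}
K.~Dohmen.
\newblock {\em Improved Bonferroni Inequalities via Abstract Tubes}.
\newblock Lecture Notes in Math. 1826, Springer, 2003.

\bibitem{DuDi26}
J.~Du and J.~Dick.
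\newblock A deterministic multiple-shift lattice algorithm for function approximation in Korobov and half-period cosine spaces.
\newblock arXiv:2604.01146, 2026.

\bibitem{ErHa78}
P.~Erd\H os and R.~R. Hall.
\newblock Some new results in probabilistic group theory.
\newblock {\em Comment. Math. Helv.}, 53:448--457, 1978.

\bibitem{Hal77}
G.~Hal\'asz.
\newblock Estimates for the concentration function of combinatorial number theory and probability.
\newblock {\em Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{Kae19}
L.~K\"ammerer.
\newblock Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform.
\newblock {\em Appl. Comput. Harmon. Anal.}, 47:702--729, 2019.

\bibitem{Kae24}
L.~K\"ammerer.
\newblock Constructing efficient spatial discretizations of spans of multivariate Chebyshev polynomials.
\newblock arXiv:2406.03281, 2024.

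\bibitem{KMNN21}
F.~Y. Kuo, G.~Migliorati, F.~Nobile, and D.~Nuyens.
\newblock Function integration, reconstruction and approximation using rank-1 lattices.
\newblock {\em Math. Comp.}, 90:1861--1897, 2021.

\bibitem{MaTa26}
J.~Ma and Q.~Tang.
\newblock An Erd\H os problem on random subset sums in finite abelian groups.
\newblock arXiv:2602.05768, 2026.

\bibitem{Mol05}
M.~Molloy.
\newblock Cores in random hypergraphs and Boolean formulas.
\newblock {\em Random Structures Algorithms}, 27:124--135, 2005.

\bibitem{MoCh24}
A.~Moussa and M.~A. Chkifa.
\newblock Reconstruction plans and efficient rank-1 lattice construction for Chebyshev expansions over lower sets.
\newblock arXiv:2406.10145, 2024.

\bibitem{Odl88}
A.~M. Odlyzko.
\newblock On subspaces spanned by random selections of $\pm1$ vectors.
\newblock {\em J. Combin. Theory Ser. A}, 47:124--133, 1988.

\bibitem{PoVo15}
D.~Potts and T.~Volkmer.
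\newblock Fast and exact reconstruction of arbitrary multivariate algebraic polynomials in Chebyshev form.
\newblock In {\em Sampling Theory and Applications (SampTA 2015)}, pages 392--396, 2015.

\bibitem{Sch58}
W.~M. Schmidt.
\newblock The measure of the set of admissible lattices.
\newblock {\em Proc. Amer. Math. Soc.}, 9:390--403, 1958.

\bibitem{Whi32}
H.~Whitney.
\newblock A logical expansion in mathematics.
\newblock {\em Bull. Amer. Math. Soc.}, 38:572--579, 1932.

\end{thebibliography}
}
\end{document}
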